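\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pop}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}

\title{A Short Proof of the Guarantees for Flow Matching\\ with Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Yin, Cao, Fan and Liu state convergence, generalization and sampling
guarantees for flow matching with a two-layer ReLU network trained by gradient
descent. We give a short analysis of this procedure based on two lemmas. One is
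a second-moment estimate for the tangent kernel, which controls training and
test points together. The other reduces the Euclidean loss to a scalar loss by a
Gaussian projection. We recover their generalization inequality with smaller
logarithmic factors and without anti-concentration. Several parts of their
theorems, including the unconditional sampling rate, are false as printed. For
these we give counterexamples and prove corrected statements.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,albergo} fits a velocity field by least squares and
then produces samples by integrating it. He et al.\ \cite{he} follow this
procedure from initialization to output when the field is a wide two-layer ReLU
network with both layers trained. Their three main theorems correspond to three
questions.
\begin{enumerate}
\item \emph{How fast does gradient descent fit the training velocities?}
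\item \emph{How accurate is the fitted field on a fresh path?}
\item \emph{How far is the generated distribution from the target?}
\end{enumerate}
The central result is the generalization inequality, which rests on the first
answer and supplies the third. Its proof separates the neurons whose gates change
from the others, expands the displacement of each layer, and estimates the
Rademacher complexity of a class of networks. We show that all three steps can
be dropped.

\paragraph{Contributions.}
Our theorems carry the same numbers as their counterparts in \cite{he}, and the
word ``printed'' always refers to that paper.
\begin{enumerate}
\item We derive convergence from one kernel estimate and an exact formula for a
gradient step (Theorem~\ref{thm:gd}). The two layers are handled together, and
Markov's inequality is the only tail bound used for the initialization.
\item We prove the printed generalization inequality in a stronger form
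(Theorem~\ref{thm:gen} and Remark~\ref{rem:gen}). Summing the same formula places
the network near an explicit kernel predictor, so we only need uniform
convergence for linear maps.
\item We pass from velocity error to sampling error by one application of
Gr\"onwall's inequality (Theorem~\ref{thm:samp}), with no conversion from average
to uniform error.
\item We show that the three theorems cannot be proved verbatim
(Proposition~\ref{prop:false}). The convergence theorem needs a different width
in general and a corrected remainder. The initialization scale must be reduced
when the dimension grows quickly. The simplified velocity rate and the sampling
rate need extra hypotheses, and we obtain those two rates only conditionally.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:rel} credits the ideas we use, Section~\ref{sec:main} states the
results, and Section~\ref{sec:disc} lists what remains open.
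Appendices~\ref{app:gd}--\ref{app:samp} contain the complete proofs of the three
theorems. Appendices~\ref{app:gram} and~\ref{app:false} treat the smallest
eigenvalue and the counterexamples.

\section{Related Works}\label{sec:rel}

\paragraph{Theory of flow matching.}
Bounding the Wasserstein error through the Lipschitz constant of the
\emph{learned} field is due to Albergo and Vanden-Eijnden \cite{albergo}; see
also \cite{benton}. Our sampling argument is the $W_1$ form of theirs. Anand,
Wang and Solja\v ci\'c \cite{anand} prove a sampling rate for gradient descent in
a different model: a deep network with biases that learns the marginal field over
a fixed training horizon. They also exhibit a bias-free network with small
training loss and large sampling error when $d$ is proportional to $n$. Our
sampling counterexample has $d=1$.

\paragraph{Overparameterized networks.}
We work in the neural tangent kernel regime \cite{jacot}. The joint induction on
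residuals and weights, with a small-ball bound for the gates, comes from Du et
al.\ \cite{du}. Averaging the Jacobian over a step comes from Oymak and
Soltanolkotabi \cite{oymak}. The complexity measure $V^\top H^{-1}V$ is that of
Arora et al.\ \cite{arora}, whose proof \cite{he} extends. Comparisons with a
kernel predictor at test points appear in \cite{lee,aroraexact,han}. We arrange
these ideas so that a single estimate yields both convergence and the comparison.

\paragraph{Vector-valued and unbounded losses.}
The usual tool is Maurer's vector contraction inequality \cite{maurer}, which
would cost an extra factor $\sqrt d$ for our linear class. We use the classical
Gaussian embedding of $\ell_2$ into $L_1$ instead. Our concentration step is the
sub-Gaussian bounded-difference argument of \cite{meir,maurerpontil}.

\section{Major Results}\label{sec:main}

\paragraph{Notations.}
The symbol $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of a
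linear map, and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. We put
$s_+=\max(s,0)$ and $\bar z=z/\|z\|$. Unless stated otherwise, $C$ and the
constants in $\lesssim$ and $\asymp$ are absolute, and $\delta\in(0,1)$.

\subsection{Preliminaries, Definitions, and Assumptions}

\paragraph{Problem Setup.}
Let $(x_0,x_1)$ be any coupling of a source $\mathbb P_0$ and a target
$\mathbb P_1$ on $\R^d$, and let $\tau$ be independent and uniform on $[0,1]$.
Fix schedules $\sigma,\mu$ with bounded derivatives, $\sigma_0=\mu_1=1$ and
$\sigma_1=\mu_0=0$. The path, the input and the label are
\[
x_\tau=\sigma_\tau x_0+\mu_\tau x_1,\qquad
z=(x_\tau,\tau,x_0)\in\R^{2d+1},\qquad
v=\sigma'_\tau x_0+\mu'_\tau x_1 .
\]
Thus $v$ is the conditional velocity of \cite{he} evaluated on the path. We
observe independent copies $(z_i,v_i)_{i\le n}$. Write $\Pop_n$ for their
empirical mean and $\Pop$ for the mean over a fresh copy.

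The network has neurons $\theta_r=(a_r,w_r)\in\R^{3d+1}$, initialized
independently:
\[
f_\theta(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r(w_r^\top z)_+,\qquad
a_r^0\sim N(0,I_d),\quad w_r^0\sim N(0,\kappa^2I_{2d+1}),\quad 0<\kappa\le1 .
\]
Gradient descent with step $\eta$ on $\frac12\sum_i\|f_\theta(z_i)-v_i\|^2$
produces $\theta^t$ and $f_t=f_{\theta^t}$. This is the normalization used in the
gradients and rates of \cite{he}; for the averaged loss displayed there, replace
$\eta$ by $2\eta/n$. Let $U^t=(f_t(z_i))_i$, $V=(v_i)_i$ and $\Delta^t=U^t-V$, all
in $\R^{nd}$.

\paragraph{Neural Tangent Kernel.}
For $g\sim N(0,I_{2d+1})$, set $k=k_0+\kappa^2k_1$, where
\[
k_0(z,z')=z^\top z'\,\Pr(g^\top z>0,\ g^\top z'>0),\qquad
k_1(z,z')=\E\,(g^\top z)_+(g^\top z')_+ .
\]
The Gram matrix of \cite{he} is $H=(k(z_i,z_j)I_d)_{i,j\le n}$. Define
\[
\lambda=\lambda_{\min}(H),\qquad \beta^2=V^\top H^{-1}V,\qquad
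S^2=\sum_i\|z_i\|^2 .
\]
Since $k(z,z)\le\|z\|^2$, taking the trace of $(k(z_i,z_j))_{i,j}$ gives
$\|H\|\le S^2$ and $n\lambda\le S^2$.

\begin{lemma}\label{lem:gram}
Let $n\ge2$, and suppose that the angle between any two inputs has sine at least
$\omega>0$. Then $\lambda\gtrsim\omega\min_i\|z_i\|^2/\sqrt{\log 2n}$.
\end{lemma}

This estimate is due to Song; see \cite[Remark 4.7]{becchetti}. It shows that
$\lambda>0$ almost surely if $x_0\neq0$ almost surely, because the ratios
$\tau_i/\|x_{0,i}\|$ are then distinct. We assume $\lambda>0$ throughout.

\paragraph{Assumptions.}
\begin{assumption}\label{as:tail}
For some $\rho>0$, $\E\exp\big((\|z\|^2+\|v\|^2)/\rho^2\big)\le2$.
\end{assumption}
\begin{assumption}[for sampling only]\label{as:bdd}
$\|x_1\|\le B_1\sqrt d$ almost surely.
\end{assumption}

No condition on the source is listed in \cite{he}. Its proofs use the
sub-Gaussian and schedule assumptions in the form of Assumption~\ref{as:tail}
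with $\rho^2\asymp d$, and we read them in that form. By Markov's inequality, with
probability at least $1-\delta$,
\begin{equation}\label{eq:size}
S^2+\|V\|^2\le\rho^2\big(n+\log(1/\delta)\big).
\end{equation}
In the remarks comparing our bounds with the printed ones, we take
$\rho^2\asymp d$, $\delta\ge e^{-n}$ and $n\ge Cd$, and we absorb constant
multiples of $\delta$. Then \eqref{eq:size} gives $S^2+\|V\|^2\lesssim nd$ and
$\lambda\lesssim d$. In particular the printed choices of $\kappa$ are at most
one, and the printed step $\eta<2\lambda/(nd)^2$ satisfies $\eta\|H\|\le1$.

\subsection{Main Theorems}

\paragraph{The Approximation Bound.}
With $C_0$ a large absolute constant, put
\[
u=\kappa S\sqrt{d/\delta},\qquad R=\|V\|+u,\qquad
\gamma=\frac{C_0\,d^{3/2}S^3R}{\kappa\lambda^2\sqrt{m\delta}} .
\]
These will bound the initial output, the initial residual, and the kernel error
relative to $\lambda$.

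\begin{theorem}\label{thm:gd}
Fix the sample, and suppose that $\eta\|H\|\le1$ and $\gamma\le1/2$. With
probability at least $1-\delta$ over the initialization, for all $t\ge0$,
\[
\|\Delta^t\|\le\Big(1-\frac{\eta\lambda}2\Big)^t\|\Delta^0\|,\qquad
\Delta^t=-(I-\eta H)^tV+E^t,\qquad \|E^t\|\le u+2\gamma R .
\]
\end{theorem}

\begin{remark}\label{rem:gd}
The first inequality implies the printed decay bound, once the misprint
$\Delta^{(t-1)}$ on its right side is read as $\Delta^{(0)}$. The printed width is
$m\gtrsim n^5\|\Delta^0\|^2d\log(nd)/(\kappa^2\lambda\delta^3)$. Here
$\|\Delta^0\|\asymp R$ whenever $\|V\|\ge2u$, and for fixed $d$ the printed
$\kappa$ makes $u=o(1)$. That width then gives $\gamma\le1/2$ as soon as
$\lambda^3\ge Cd^5\delta^2/n^2$. Appendix~\ref{app:gram} verifies this condition
for fixed $d\ge6$, large $n$, and any fixed source with a bounded density, such
as a Gaussian. Our remainder is
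\[
\|E^t\|\lesssim \kappa d\sqrt{n/\delta}
+\frac{d^4n^{5/2}}{\kappa\lambda^2\sqrt{m\delta}}
\qquad\text{when } u\le\|V\| .
\]
For fixed $d$ this is within the printed remainder after the factor $\eta$ in its
last term is replaced by $1/\lambda$. Proposition~\ref{prop:false}(a,b) shows that
the printed width and the factor $\eta$ cannot be kept in general.
\end{remark}

\paragraph{The Generalization Bound.}
As in \cite{he}, the parameters $\kappa,\eta,m$ may depend on the sample.

\begin{theorem}\label{thm:gen}
Suppose that Assumption~\ref{as:tail} holds, $\eta\|H\|\le1$, and
$\gamma\le\min\{1/2,\sqrt\lambda/R\}$. With probability at least $1-4\delta$ over
the sample and the initialization, for all $t\ge(\eta\lambda)^{-1}\log n$,
\[
\Pop\|f_t(z)-v\|\ \le\ \mathcal E:=
C\Big(1+\beta+\frac u{\sqrt\lambda}\Big)\rho\sqrt{\frac{\log(e/\delta)}n}.
\]
\end{theorem}

\begin{remark}\label{rem:gen}
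The condition on $\gamma$ holds for
$m\ge\kappa^{-2}\mathrm{poly}(n,d,\lambda^{-1},\delta^{-1})$, which is the width
used in \cite{he} for this theorem. The printed choice $\kappa=O(\lambda\delta/n)$
gives $u^2/\lambda\lesssim d^3/n$. So for $n\gtrsim d^3$ we have
$\mathcal E\lesssim(1+\beta)\sqrt{d\log(e/\delta)/n}$. This implies the printed
inequality
\[
\Pop\|f_t(z)-v\|\le C\beta\sqrt{\frac{(d+B_0^2)\log^2(n/\delta)}n}
+C\sqrt{\frac{d\log(n/(\lambda\delta))}n},
\]
where $B_0$ bounds the schedules. For larger $d$ the same conclusion holds with
$\kappa$ smaller by the factor $\sqrt{n/d^3}$, and some reduction is necessary by
Proposition~\ref{prop:false}(c). If $\beta=O(1)$, we also obtain the printed
simplified rate $\sqrt{d\log(n/\delta)/n}$. The assertion in \cite{he} that
$\beta$ is always of order $B_0$ is refuted in Proposition~\ref{prop:false}(d).
\end{remark}

The statistical input is the next lemma. Its constant does not depend on the
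output dimension, and it covers maps of every norm at once.

\begin{lemma}\label{lem:lin}
Let $(\phi_i,v_i)_{i\le n}$ be i.i.d.\ in $\mathcal H\times\R^d$, where
$\mathcal H$ is a separable Hilbert space and
$\E\exp((\|\phi\|^2+\|v\|^2)/\rho^2)\le2$. With probability at least $1-\delta$,
every bounded linear map $A:\mathcal H\to\R^d$ satisfies
\[
(\Pop-\Pop_n)\|A\phi-v\|\le C(1+\|A\|_F)\,\rho\sqrt{\log(e/\delta)/n}.
\]
\end{lemma}

\paragraph{The Sampling Bound.}
Draw $x_0\sim\mathbb P_0$ and solve $\dot y_\tau=f_t(y_\tau,\tau,x_0)$ with
$y_0=x_0$. The output $\hat x_1$ is the projection of $y_1$ onto the ball of radius
$2B_1\sqrt d$. Like the proof in \cite{he}, we treat the exact solution of this
equation. Let $\Lambda<\infty$ be the Lipschitz constant of $f_t$ in its first
argument. Recall that $W_1$ is the least expected distance over all couplings.

\begin{theorem}\label{thm:samp}
Under Assumption~\ref{as:bdd}, on the event of Theorem~\ref{thm:gen},
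\[
W_1(\mathbb P_1,\mathbb P_{\hat x_1})\le e^{\Lambda}\,\mathcal E .
\]
\end{theorem}

\begin{remark}
The sampling proof in \cite{he} relies on the claims $\beta=O(1)$ and
$\Lambda=O(1)$. Take these as hypotheses, and put $s=\sqrt{\log(n/\delta)/n}$. In
the setting of Remark~\ref{rem:gen}, Theorem~\ref{thm:samp} gives
$W_1\lesssim\sqrt d\,s$. This implies the printed bound
$C(d)s^{1/(d+2)}B_1^{-(d+1)/(d+2)}$ whenever $B_1s\le1$, so in particular for
constant $B_1$ and large $n$. It also removes the dimension from the exponent. We
do not prove the two hypotheses: by Proposition~\ref{prop:false}(d,e), they cannot
both hold under the printed assumptions alone.
\end{remark}

\paragraph{The Counterexamples.}
Each example below satisfies the assumptions printed for the theorem in question,
and also Assumption~\ref{as:tail} with $\rho^2\asymp d$.

\begin{proposition}\label{prop:false}
The following claims of \cite{he} are false in general:
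\begin{enumerate}
\item[(a)] geometric decay for all $t$ at the width printed in Theorem 3.2;
\item[(b)] the remainder bound of Theorem 3.2, however large the constant in the
width;
\item[(c)] the inequality of Theorem 3.3 for every $\kappa=O(\lambda\delta/n)$, if
$d$ may grow like $\sqrt n$;
\item[(d)] the bound $\beta=O(B_0)$ and the simplified rate in Theorem 3.3;
\item[(e)] the sampling bound of Theorem 3.5.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

The proofs of Theorems~\ref{thm:gd} and~\ref{thm:gen} never use how $z$ and $v$
were constructed. They therefore apply after a constant coordinate is appended to
the input, which removes the homogeneity behind Proposition~\ref{prop:false}(d).
We leave three questions open. One is to find natural conditions under which
gradient descent keeps $\Lambda$ bounded. Another is whether the printed sampling
rate holds for the standard Gaussian source with $B_1$ fixed; our counterexample
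uses a narrow Gaussian or a point mass. The last is whether the printed width gives
geometric decay for the standard Gaussian source when $d\le5$.

\appendix

\section{Gradient Descent Analysis}\label{app:gd}

The Jacobian of $a(w^\top z)_+$ with respect to the neuron $\vartheta=(a,w)$ is
\[
J(\vartheta,z)=\one\{w^\top z>0\}\,\big[\,(w^\top z)I_d,\ \ az^\top\,\big].
\]
The matrix in brackets is linear in $\vartheta$ and has norm at most
$\|\vartheta\|\|z\|$. We allow the two factors of the tangent kernel to use
different parameters:
\[
K_{\theta,\theta'}(z,z')=\frac1m\sum_{r=1}^mJ(\theta_r,z)J(\theta'_r,z')^\top .
\]

\begin{lemma}\label{lem:ker}
Let $\kappa/\sqrt m\le\epsilon\le1$, and define
\[
\cN=\{\theta:\|\theta_r-\theta_r^0\|\le\epsilon\|\theta_r^0\|\text{ for all }r\},
\qquad
D(z,z')=\sup_{\theta,\theta'\in\cN}\|K_{\theta,\theta'}(z,z')-k(z,z')I_d\|.
\]
For fixed $z,z'$ we have
$\big(\E D(z,z')^2\big)^{1/2}\le Cd^{3/2}(\epsilon/\kappa)\|z\|\|z'\|$.
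\end{lemma}

\begin{proof}
By homogeneity, let $\|z\|=\|z'\|=1$. The vector $G_r=(a_r^0,w_r^0/\kappa)$ is
standard Gaussian in dimension $p=3d+1$, and $\|\theta_r^0\|\le\|G_r\|$. On $\cN$,
the gate of neuron $r$ at $z$ is constant unless
\[
\chi_r(z):=\one\{|z^\top w_r^0|\le\epsilon\|G_r\|\}
\]
equals one. Hence $\|J(\theta_r,z)-J(\theta_r^0,z)\|\le(\epsilon+\chi_r(z))\|G_r\|$
and $\|J(\theta_r,z)\|\le2\|G_r\|$ on $\cN$. It follows that
\[
D(z,z')\le\|K_{\theta^0,\theta^0}(z,z')-k(z,z')I_d\|+\frac1m\sum_rX_r,\qquad
X_r=2\|G_r\|^2\big(2\epsilon+\chi_r(z)+\chi_r(z')\big).
\]
The matrix $K_{\theta^0,\theta^0}(z,z')$ averages i.i.d.\ matrices with mean
$k(z,z')I_d$ and Frobenius norm at most $\sqrt d\|G_r\|^2$. So the first term has
$L_2$ norm at most $Cd^{3/2}/\sqrt m$.

The indicator $\chi_r(z)$ depends only on $G_r/\|G_r\|$, which is independent of
$\|G_r\|$. A coordinate of a uniform unit vector in $\R^p$ has density at most
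$\sqrt{p/2\pi}$, so $\E\chi_r(z)\le\sqrt p\,\epsilon/\kappa$. The $X_r$ are thus
i.i.d.\ with $\E X_r\le8p^{3/2}\epsilon/\kappa$ and $0\le X_r\le8\|G_r\|^2$. Their
average has $L_2$ norm at most $8p^{3/2}\epsilon/\kappa+Cp/\sqrt m$. Finally,
$1/\sqrt m\le\epsilon/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Take $\epsilon=4SR/(\lambda\sqrt m)$. Since $R\ge\kappa S$ and $\lambda\le S^2$, we
have $\kappa/\sqrt m\le\epsilon\le\gamma$. Put
\[
D(z)^2=\sum_jD(z,z_j)^2,\qquad
Y(z)=\frac{\|f_0(z)\|^2}{u^2}+\frac{D(z)^2}{\gamma^2\lambda^2}.
\]
We have $\E\|f_0(z)\|^2=d\kappa^2\|z\|^2/2$. Together with Lemma~\ref{lem:ker},
this gives, for $C_0$ large enough,
\begin{equation}\label{eq:Y}
\E Y(z)\le\delta\|z\|^2/S^2\qquad\text{for every }z .
\end{equation}
So $\sum_iY(z_i)\le1$ with probability at least $1-\delta$. On this event
$\|U^0\|\le u$, $\|\Delta^0\|\le R$ and $\sum_iD(z_i)^2\le\gamma^2\lambda^2$. The
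rest of the proof is deterministic.

Assume inductively that $\theta^s\in\cN$ and
$\|\Delta^s\|\le(1-\eta\lambda/2)^s\|\Delta^0\|$ for all $s\le t$. Then
$\eta\sum_{s\le t}\|\Delta^s\|\le2R/\lambda$. The update is
$\theta_r^{s+1}=\theta_r^s-\eta m^{-1/2}\sum_iJ(\theta_r^s,z_i)^\top\Delta_i^s$, so
\begin{equation}\label{eq:move}
\|\theta_r^{t+1}-\theta_r^0\|\le
\frac{2\|\theta_r^0\|S}{\sqrt m}\,\eta\sum_{s\le t}\|\Delta^s\|
\le\epsilon\|\theta_r^0\| .
\end{equation}
Since $\cN$ is convex, it contains the segment
$\theta(q)=(1-q)\theta^t+q\theta^{t+1}$, $0\le q\le1$. Along this segment each
neuron's output is continuous and piecewise quadratic, with derivative given by
$J$ except at one point at most. Integrating gives, for \emph{every} input $z$,
\begin{equation}\label{eq:step}
f_{t+1}(z)-f_t(z)
=-\eta\sum_i\int_0^1K_{\theta(q),\theta^t}(z,z_i)\,dq\;\Delta_i^t
=-\eta\sum_ik(z,z_i)\Delta_i^t+\eta\,e^t(z),
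\end{equation}
where $\|e^t(z)\|\le D(z)\|\Delta^t\|$ by Cauchy--Schwarz. At the training inputs
this reads
\begin{equation}\label{eq:rec}
\Delta^{t+1}=(I-\eta H)\Delta^t+\eta\,e^t,\qquad
\|e^t\|\le\gamma\lambda\|\Delta^t\| .
\end{equation}
As $\|I-\eta H\|=1-\eta\lambda$ and $\gamma\le1/2$, the induction is complete.
Unrolling \eqref{eq:rec} from $\Delta^0=U^0-V$ gives
$\|E^t\|\le\|U^0\|+\gamma\lambda\eta\sum_{s<t}\|\Delta^s\|\le u+2\gamma R$.
\end{proof}

\section{Generalization Analysis}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We must bound $Z=\sup_A(1+\|A\|_F^2)^{-1/2}(\Pop-\Pop_n)\|A\phi-v\|$.

\emph{The mean.} Let $\xi\sim N(0,I_d)$ be independent of the data, and set
\[
\psi=(\phi,\xi^\top v)\in\mathcal H\oplus\R,\qquad
Z_\xi=\sup_{\|q\|\le1}\big|(\Pop-\Pop_n)|\langle q,\psi\rangle|\big| .
\]
Since $\|y\|=\sqrt{\pi/2}\,\E_\xi|\xi^\top y|$ for $y\in\R^d$, we have
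\[
\|A\phi-v\|=\sqrt{\pi/2}\;\E_\xi\big|\langle(A^*\xi,-1),\psi\rangle\big|,\qquad
\E_\xi\|(A^*\xi,-1)\|^2=1+\|A\|_F^2 .
\]
Homogeneity and Cauchy--Schwarz therefore give $Z^2\le\frac\pi2\E_\xi Z_\xi^2$.

Now fix $\xi$ and let $\varepsilon_i$ be independent random signs. We use
symmetrization and then scalar contraction \cite[Lemma 6.3 and Theorem 4.12]{lt},
both with the convex function $s\mapsto s^2$. They give the two inequalities in
\[
\E Z_\xi^2
\le\frac4{n^2}\E\sup_{\|q\|\le1}\Big|\sum_i\varepsilon_i|\langle q,\psi_i\rangle|\Big|^2
\le\frac{16}{n^2}\E\Big\|\sum_i\varepsilon_i\psi_i\Big\|^2
=\frac{16}n\E\|\psi\|^2 .
\]
Put $F^2=\|\phi\|^2+\|v\|^2$. Then $\E_\xi\|\psi\|^2=F^2$, and $\E F^2\le\rho^2$ by
Jensen's inequality. Hence $\E Z\le C\rho/\sqrt n$.

\emph{Concentration.} Every normalized loss in the definition of $Z$ lies in
$[0,F]$. So the Doob martingale differences of $Z$ satisfy
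$|M_i|\le(F_i+\E F)/n$. Given the past, $M_i$ is centered with
$\E\exp(n^2M_i^2/4\rho^2)\le2$, and hence $\E e^{sM_i}\le e^{Cs^2\rho^2/n^2}$ for
all real $s$. Multiplying these bounds and applying Chernoff's inequality gives
$Z\le\E Z+C\rho\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\phi(z)$ be the function $g\mapsto((g^\top z)_+,\,z\one\{g^\top z>0\})$ in the
vector-valued $L_2$ space of the standard Gaussian measure. Then
$\|\phi(z)\|=\|z\|$ and $k(z,z')=\langle\phi(z),Q\phi(z')\rangle$, where $Q$
multiplies the first coordinate by $\kappa^2$. The map $\phi$ does not involve
$\kappa$, so Lemma~\ref{lem:lin} applies even when $\kappa$ depends on the sample.

We intersect four events, each of probability at least $1-\delta$: that of
Lemma~\ref{lem:lin}, the bound \eqref{eq:size}, the bound $\sum_iY(z_i)\le1$, and
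the bound $\Pop Y\le\rho^2/S^2$. The last follows from \eqref{eq:Y} and Markov's
inequality. Define
\[
\alpha=-\eta\sum_{s<t}\Delta^s,\qquad h(z)=\sum_ik(z,z_i)\alpha_i,\qquad
b=\frac{u+2\gamma R}{\sqrt\lambda}\le2+\frac u{\sqrt\lambda}.
\]

\emph{The network is close to $h$.} Summing \eqref{eq:step} gives
\begin{equation}\label{eq:couple}
\|f_t(z)-f_0(z)-h(z)\|\le\frac{2R}\lambda D(z),\qquad\text{and so}\qquad
\|f_t(z)-h(z)\|\le b\sqrt{\lambda Y(z)} .
\end{equation}
Thus $\Pop\|f_t-h\|\le b\rho\sqrt\lambda/S\le b\rho/\sqrt n$.

\emph{The predictor $h$ fits the sample.} The values of $h$ at the training inputs
form the vector $H\alpha$, and $\|U^t-H\alpha\|\le b\sqrt\lambda$ by
\eqref{eq:couple}. Theorem~\ref{thm:gd} gives $\|E^t\|\le b\sqrt\lambda$, so
\begin{equation}\label{eq:fit}
\big\|H\alpha-\big(I-(I-\eta H)^t\big)V\big\|\le2b\sqrt\lambda .
\end{equation}
Since $\|(I-\eta H)^t\|\le1/n$ and $\sqrt\lambda\le S/\sqrt n$, the bound
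\eqref{eq:size} yields
\[
\Pop_n\|h-v\|\le\frac{\|H\alpha-V\|}{\sqrt n}
\le(1+2b)\rho\sqrt{\frac{\log(e/\delta)}n}.
\]

\emph{The predictor $h$ generalizes.} We have $h(z)=A\phi(z)$ for
$A=\sum_i\alpha_i\langle Q\phi(z_i),\cdot\rangle$. Since $Q^2\preceq Q$, we get
$\|A\|_F^2\le\alpha^\top H\alpha=\|H^{-1/2}H\alpha\|^2$. The matrix
$I-(I-\eta H)^t$ is a contraction that commutes with $H$, so \eqref{eq:fit} gives
$\|A\|_F\le\beta+2b$. By Lemma~\ref{lem:lin},
\[
(\Pop-\Pop_n)\|h-v\|\le C(1+\beta+2b)\rho\sqrt{\log(e/\delta)/n}.
\]
Adding the three estimates proves the theorem.
\end{proof}

\section{Sampling Analysis}\label{app:samp}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
Draw a fresh pair $(x_0,x_1)$ and start the learned flow at this $x_0$. Adding and
subtracting $f_t(x_s,s,x_0)$ in $\dot y_s-\dot x_s$ gives
\[
\|y_\tau-x_\tau\|\le\Lambda\int_0^\tau\|y_s-x_s\|\,ds
+\int_0^1\|f_t(x_s,s,x_0)-\dot x_s\|\,ds .
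\]
The last integral runs along the interpolation path, so its expectation is exactly
$\Pop\|f_t(z)-v\|$. By Gr\"onwall's inequality,
$\E\|y_1-x_1\|\le e^\Lambda\mathcal E$. Projecting onto a ball that contains $x_1$
cannot increase the distance to $x_1$. The pair $(x_1,\hat x_1)$ is therefore the
required coupling.
\end{proof}

\section{The Gram Matrix}\label{app:gram}

For unit vectors with inner product $c$, the arc-cosine formulas are
\begin{equation}\label{eq:arc}
2\pi k_0=\frac{\pi c}2+c\arcsin c,\qquad
2\pi k_1=1+\frac{\pi c}2+\int_0^c\arcsin s\,ds .
\end{equation}
Both power series have nonnegative coefficients.

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
All entrywise powers of $(\bar z_i^\top\bar z_j)_{i,j}$ are positive semidefinite.
For $\ell\ge\omega^{-2}\log2n$, the power $2\ell$ has unit diagonal and
off-diagonal entries at most $1/(2n)$, so it dominates $I/2$. The coefficient of
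$c^{2\ell}$ in $k_0$ has order $\ell^{-3/2}$. Sum over these $\ell$ and restore the
norms $\|z_i\|$.
\end{proof}

We now verify the claim in Remark~\ref{rem:gd}. Fix $d\ge6$ and a source with a
bounded density, and let constants depend on both. Put
$L=\rho\sqrt{\log(2n/\delta)}$. The subvector $(\tau,x_0)$ of $z$ has a bounded
density in $\R^{d+1}$. A ball of radius $s$ there has volume $O(s^{d+1})$, and a
tube of radius $s$ and length $2L$ has volume $O(Ls^d)$. By union bounds, with
probability at least $1-3\delta$, for all $i\ne j$,
\[
(\delta/n)^{1/(d+1)}\lesssim\|z_i\|\le L,\qquad
\operatorname{dist}(z_i,\R z_j)\gtrsim\big(\delta/(n^2L)\big)^{1/d}.
\]
Lemma~\ref{lem:gram} then gives
$\lambda\ge(\delta/n)^{2/(d+1)+2/d}/\mathrm{polylog}(n/\delta)$. The exponent is
below $2/3$, so $\lambda^3\ge Cd^5\delta^2/n^2$ for large $n$.

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

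Throughout, $\sigma_\tau=1-\tau$, $\mu_\tau=\tau$ and $\delta=1/10$. We keep the
notation $G_r$ of Lemma~\ref{lem:ker}.

\paragraph{(a) The width.}
Let $d=1$ and $n=2$. Let $x_1$ be a random sign and $x_0=\nu g$, with $g$ an
independent standard Gaussian and $\nu\to0$. With probability $1/4$ both targets
equal $1$. Condition on this event and on $(\tau_i,g_i)$, on which constants may
depend. Then $z_i=\tau_i(1,1,0)+\nu g_i(1-\tau_i,0,1)$. Almost surely
$y=\bar z_1-\bar z_2$ has norm of order $\nu$, so $\lambda\gtrsim\nu$ by
Lemma~\ref{lem:gram}. The choices $\kappa=\eta=\nu^2$ and
$m=\lceil\nu^{-11/2}\rceil$ meet all the printed conditions, with probability
tending to one.

Suppose that the printed decay holds for all $t$. Then
$\eta\sum_t\|\Delta^t\|\lesssim1/\nu$, and induction with the first inequality of
\eqref{eq:move} gives $\|\theta_r^t\|\le2\|G_r\|$. Since
$|y^\top z_i|=\|z_i\|\|y\|^2/2\lesssim\nu^2$, the update rule gives
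$|y^\top w_r^t|\lesssim\nu(\kappa+m^{-1/2})\|G_r\|$. Uniformly in $t$, therefore,
\[
|f_t(\bar z_1)-f_t(\bar z_2)|\le\frac1{\sqrt m}\sum_r|a_r^t||y^\top w_r^t|
\lesssim\frac{\nu^{1/4}}m\sum_r\|G_r\|^2,
\]
which tends to zero in probability. But as $t\to\infty$, the left side converges to
$\big|v_1/\|z_1\|-v_2/\|z_2\|\big|$, and this tends to
$|\tau_1^{-1}-\tau_2^{-1}|/\sqrt2>0$. So the decay fails with probability at least
$1/4-o(1)$.

\paragraph{(b) The remainder.}
Let $n=d=1$, with $x_0$ standard Gaussian and $x_1$ an independent random sign.
Condition on the sample $(z,v)$; almost surely $v\ne0$. Hold $m\kappa^2$ fixed at
any value large enough for both Theorem~\ref{thm:gd} and the printed width, and let
$\kappa=\eta\to0$. The printed remainder bound tends to zero, so it would give
\begin{equation}\label{eq:wrong}
\Delta^t=-e^{-\eta t\|z\|^2/2}\,v+o(1)\qquad\text{for }\eta t\le2 .
\end{equation}
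On the event of Theorem~\ref{thm:gd} the iterates stay in $\cN$, and
$\epsilon\to0$. So \eqref{eq:step} gives $\Delta^{t+1}=(1-\eta K_t)\Delta^t$ with
\[
K_t\le\frac{\|z\|^2}m\sum_r(a_r^0)^2\one\{z^\top w_r^t>0\}+o(1),
\]
where the error tends to zero in probability, uniformly in $t$. An inactive neuron
never moves. For an active one, $z^\top w_r$ changes by
$-\eta\|z\|^2a_r^t\Delta^t/\sqrt m$ in a step, and $1/\sqrt m\asymp\kappa$. Hence,
for a constant $c>0$, \eqref{eq:wrong} switches off by time $\eta t=1$ every neuron
with
\[
\|G_r\|\le3,\qquad a_r^0v<-|v|,\qquad 0<z^\top w_r^0<c\kappa .
\]
These form a positive fraction of all neurons. By the law of large numbers,
$K_t\le\|z\|^2/2-c'$ for $\eta t\ge1$ and a constant $c'>0$. This contradicts
\eqref{eq:wrong} on $1\le\eta t\le2$.

\paragraph{(c) The initialization scale.}
Let $x_0=x_1$ be uniform on the sphere of radius $\sqrt d$, and let
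$n=d^2\to\infty$. Then $v=0$ and $\beta=0$, so the printed bound tends to zero.
With probability tending to one, all cosines among $z,z_1,\dots,z_n$ are
$O(\sqrt{(\log d)/d})$. The sixth entrywise power of their cosine matrix then
dominates $I/2$. By \eqref{eq:arc}, the Gram matrices of $k_0$ and $k_1$ on these
$n+1$ points have least eigenvalue of order $d$. So $\kappa=1/d$ is of order
$\lambda\delta/n$.

Fix $d$, these points, $\eta$ and $t$, and let $m\to\infty$. Apply \eqref{eq:rec}
and \eqref{eq:couple} with an arbitrarily small failure probability. They give
$f_t(z)=f_0(z)-\sum_ic_if_0(z_i)+o(1)$ in probability, for scalars $c_i$ that do
not depend on the initialization. By the central limit theorem, this converges in
law to $N(0,s^2I_d)$, and the eigenvalue bound for $k_1$ gives
$s^2\gtrsim\kappa^2d=1/d$. So for all sufficiently large $m$, we have
$\|f_t(z)\|\gtrsim1$ with a probability that tends to one as $d\to\infty$. By
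Fubini's theorem, the same holds for $\Pop\|f_t(z)-v\|$.

\paragraph{(d) The simplified rate.}
Fix $d\ge3$, and let $x_0,x_1$ be independent standard Gaussians. We only use that
they have a joint density, so the simulation model of \cite{he} works as well. Then
$z$ has a density, and the law of $\|z\|$ given $\bar z$ has no atoms. The label
$v=(x_\tau-x_0)/\tau$ is almost surely nonzero and depends only on $\bar z$. On the
other hand, every network satisfies $f(z)=\|z\|f(\bar z)$. Hence
\[
\Pop\|f(z)-v\|\ \ge\
\E\Big[\min_{y\in\R^d}\E\big[\,\big\|\,\|z\|y-v\,\big\|\ \big|\ \bar z\,\big]\Big]\ >\ 0 .
\]
This lower bound does not depend on the weights, the width or $n$, so the error
cannot tend to zero. The kernel interpolant of the sample is also positively
homogeneous, and it has the form $A\phi$ with $\|A\|_F\le\beta$. Applying
Lemma~\ref{lem:lin} to it shows that $\beta$ is at least of order $\sqrt n$, with
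probability at least $1-\delta$.

\paragraph{(e) The sampling bound.}
Let $d=1$, let $x_1$ be a random sign, and let $x_0\sim N(1,\nu^2)$ be independent.
Fix $n$ so large that the printed bound is below $1/2$. If $\nu=0$, the trained
sampler outputs a constant, and every point mass is at $W_1$ distance at least $1$
from $\mathbb P_1$.

The failure persists for small $\nu>0$. By Lemma~\ref{lem:gram}, $1/\lambda$ is
bounded in probability as $\nu\to0$. So a single choice of $(\kappa,\eta,m,t)$
meets the printed conditions with probability at least $0.9$ for all small $\nu$.
The weights after these $t$ steps are bounded in probability. By Gr\"onwall's
inequality, so is the Lipschitz constant of $x_0\mapsto\hat x_1$. The distance from
$\mathbb P_{\hat x_1}$ to the nearest point mass therefore tends to zero in
probability, and $W_1(\mathbb P_1,\mathbb P_{\hat x_1})\ge1-o(1)$. \qed

\end{document}
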